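# Exact Equilibria of the Smallest-Request-First Resource Allocation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lee's Bayesian game, in which requests for a resource are granted smallest first and either in full or not at all. Demands are independent and continuously distributed, and no player requests more than her demand. For two players with exponential demands, Lee's algorithm searches the alternating identity-and-flat (AIF) functions, a family that may contain no equilibrium. We show that an exact equilibrium in non-decreasing pure strategies exists for any number of heterogeneous players. For two players we construct it explicitly under a concavity condition, which holds for convex costs and positive, non-increasing, convex densities. This equilibrium is unique, even among randomized strategies, outside an explicit borderline case in which the payoffs are still unique. For two players with arbitrary continuous distributions, we prove uniqueness for a topologically generic convex cost. Finally, for many homogeneous players and scarce resources, we find the limits of the strategies and grant probabilities of all exact symmetric equilibria.

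## I. Introduction

A controller that serves small requests first gives its users a reason to ask for less than they need. Lee [1] modeled this situation as a Bayesian game. Player $i$ has a private demand $V_i$, submits a request $X_i$, and pays a cost $\psi(X_i)$. The controller has $c$ units and grants the requests in increasing order for as long as they fit.

The main theorem of [1] concerns two players with exponential demands. It states that a construction algorithm yields a Nash equilibrium in AIF functions, which alternate between identity segments and flat segments. An early version of [1] let both players cap their requests at a common level above $c/2$. Such a profile is not an exact equilibrium, because a slightly smaller request wins the tie. The revised version notes this, moves the first cap to $c/2$, and determines when an AIF equilibrium exists. For the remaining parameters it supplies no equilibrium. Equilibria outside the AIF family are not classified, and games with more players are treated through mean-field approximations.

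We strengthen these results in four ways.

1. For every number of players and all independent continuous demand distributions, an exact equilibrium in non-decreasing pure strategies exists (Theorem 2).
2. For two players under a concavity condition that covers every instance in the main theorem of [1], we give an algorithm that always returns an exact equilibrium (Theorem 6). We determine the payoffs of all equilibria and prove uniqueness outside an explicit borderline case.
3. For two players with arbitrary continuous distributions, the equilibrium is unique for all smooth, strongly convex, admissible costs outside a meagre set (Theorem 9). Some exceptional set is necessary.
4. For homogeneous players and scarce resources, we derive a Gaussian limit for the exact symmetric equilibria of the finite games (Theorem 11).

Several earlier ideas enter the analysis. The record-high principle, the two basic payoff functions, the AIF case of our algorithm, and the notion of a chattering strategy that holds the payoff constant are from [1]. Priority for low claims was studied under complete information by Brams and Taylor [2]. A private demand acts like a private budget in an auction with known values, as studied by Che and Gale [3] and Bobkova [4]. Bobkova's uniqueness theorem for two asymmetric bidders is the closest analogue of Theorem 6. In our game, however, a player who loses priority may still be served, as in capacity-constrained price competition [5]. Arguments by undercutting and indifference are standard in both settings. Our existence proof verifies the hypotheses of Reny's theorem [6], which builds on Dasgupta and Maskin [7]. The proof of generic uniqueness combines Fort's category argument [8] with a comparison lemma suggested by the sign patterns of cooperative tridiagonal systems [9].

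Section II defines the game and establishes existence. Section III treats two players and Section IV treats large games. Section V gives numerical examples and Section VI concludes. The proofs are in the appendices.

## II. Resource Allocation Games

There are $n\ge2$ players and $c>0$ units of resources. Equal requests are ordered uniformly at random. A player with demand $v$ and request $x$ receives $\min\{x,v\}-\psi(x)$ if the request is granted and $-\psi(x)$ otherwise. We write $x\wedge v=\min\{x,v\}$.

**Assumption 1.** The demands $V_i\ge0$ are independent, with continuous distribution functions $F_i=1-\bar F_i$ and $F_i(0)=0$. The cost $\psi$ is continuous and non-decreasing, and $\psi(0)=0$.

A strategy may be randomized and need not be monotone. As in [1], we require $0\le X_i\le V_i\wedge c$. Let $G_i$ be the distribution of $X_i$ and let $S_i(x)=\Pr(X_i>x)$.

Given the other players' strategies, let $r_i(x)$ be the probability that a request $x$ of player $i$ is granted. Define the payoff function and its record high by
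$$p_i(x)=xr_i(x)-\psi(x),\qquad U_i(v)=\sup_{0\le x\le v\wedge c}p_i(x).$$
Since $r_i$ is non-increasing,
$$p_i(x')\le p_i(x)+x'-x\qquad (x\le x').\tag{1}$$
Hence $U_i$ is non-decreasing and 1-Lipschitz.

A profile is a *Nash equilibrium* if $p_i(X_i)=U_i(V_i)$ almost surely for every $i$. A request above $v$ is never better than the request $v$, so such deviations are unprofitable as well. We call the equilibrium *unique* if all equilibria have the same request distributions $(G_1,\dots,G_n)$.

In [1] demands are censored at $c$. We let a player observe her uncensored demand. All demands $v\ge c$ have the same payoff function, so the equilibrium request distributions are the same in the two models. A player who sees only the censored value may need to randomize when that value is $c$.

**Theorem 2.** *Under Assumption 1 an equilibrium exists, and a symmetric one exists if $F_1=\dots=F_n$. For every equilibrium, the non-decreasing strategy functions*
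$$s_i(v)=\inf\{x\ge0:S_i(x)\le\bar F_i(v)\}\tag{2}$$
*form a pure equilibrium with the same request distributions.*

## III. Two-player Resource Allocation Games

In this section $n=2$, $h=c/2$, and $j$ denotes the opponent of $i$. In addition to Assumption 1, we assume that $x-\psi(x)$ is strictly increasing on $[0,h]$. This holds for the costs in [1], which are convex with $\psi'(h)<1$.

### A. Conditional Expected Payoffs

Requests up to $h$ are always granted. So in any equilibrium $X_i=V_i$ when $V_i\le h$, and $X_i\ge h$ otherwise. For $x\in[h,c]$ put
$$L_i(x)=xF_j(c-x)-\psi(x),\qquad I_i(x)=L_i(x)+x\bar F_j(x).$$
For $x>h$, $L_i(x)$ is the payoff of a player who is served last, and $I_i(x)$ is the payoff against the identity strategy. Note that $I_i(h)=h-\psi(h)=U_i(h)$. In equilibrium, for $x>h$,
$$p_i(x)=L_i(x)+\frac x2\big(S_j(x^-)+S_j(x)\big),\qquad L_i(x)\le p_i(x)\le I_i(x).\tag{3}$$

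**Lemma 3.** *Every equilibrium has the following properties.*

- *(a) For $x\in(h,c]$ we have $U_i(x)\ge L_i(x)+xS_j(x^-)$, with equality if $x$ is in the support of $G_i$.*
- *(b) For $G_i$-almost every $x>h$, we have $S_j(x^-)=S_j(x)$ and $U_i(x)=p_i(x)=L_i(x)+xS_j(x)$. If $G_j$ has an atom at $x>h$, then $G_i[x,x+\epsilon)=0$ for some $\epsilon>0$.*
- *(c) If $x\le v$ and $S_i(x)<\bar F_i(v)$, then $U_i(v)=U_i(x)$. In particular, $U_i$ is constant on every interval on which $S_i<\bar F_i$.*

### B. Equilibrium Strategies

**Assumption 4.** On $[h,c]$, each $F_i$ is strictly increasing, each $L_i$ is strictly concave, and each $I_i$ is strictly quasi-concave.

**Lemma 5.** *Assumption 4 holds if $\psi$ is convex and each $F_i$ has a positive, non-increasing, convex density on $(0,c]$.*

This covers exponential demands, their mixtures, Lomax demands, and uniform demands on $[0,b]$ with $b\ge c$.

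Let $m_i$ be the maximizer of $L_i$ on $[h,c]$. For $v\ge h$ put
$$M_i(v)=L_i(v\wedge m_i),\qquad M_i^*=L_i(m_i).$$
A player with demand $v$ can secure $M_i(v)$ without ever having priority.

Let $v^*$ be the smaller of the maximizers of $I_1$ and $I_2$. For a trial switch point $t\in[h,v^*]$ and $x\in[h,c]$, define
$$
\begin{aligned}
T_i^t(x)&=\Pr\big(V_i\wedge m_i>x,\ M_i(V_i)>I_i(t)\big),\\
R_j(t)&=\sup_{h\le x\le c}\{L_j(x)+xT_i^t(x)\},\\
D(t)&=\max_{j=1,2}\{I_j(t)-R_j(t)\}.
\end{aligned}
$$
The function $T_i^t$ counts the types of player $i$ who would rather give up priority than accept $I_i(t)$. The number $R_j(t)$ is what player $j$ can earn when she has priority over these types only.

The function $D$ is strictly increasing. Also $D(v^*)\ge0$, because $T_i^t\le\bar F_i$. Hence the switch point
$$\tau=\inf\{t\in[h,v^*]:D(t)\ge0\}\tag{4}$$
can be located by bisection.

If $\tau=h$, set
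$$s_i(v)=\begin{cases}v\wedge m_i,& v>h\text{ and }M_i(v)>I_i(h),\\ v\wedge h,&\text{otherwise.}\end{cases}\tag{5}$$

If $\tau>h$, put
$$H_i(x)=\frac{I_j(\tau)-L_j(x)}{x}.$$
This is the tail probability that holds the payoff of player $j$ at $I_j(\tau)$, and $H_i(\tau)=\bar F_i(\tau)$. Let $\theta$ be the largest point of $[\tau,c]$ such that, on $[\tau,\theta]$, both $H_i$ are non-increasing and satisfy $0\le H_i\le\bar F_i$. By strict concavity of $L_j$, each $H_i$ is then strictly decreasing there. Set
$$s_i(v)=\begin{cases}
v,& v\le\tau,\\
H_i^{-1}(\bar F_i(v)),& v>\tau,\ \bar F_i(v)>H_i(\theta),\\
v\wedge m_i,& v>\tau,\ \bar F_i(v)\le H_i(\theta),\ M_i^*\ge I_i(\tau),\\
\theta,& v>\tau,\ \bar F_i(v)\le H_i(\theta),\ M_i^*<I_i(\tau).
\end{cases}\tag{6}$$
The second line is an exact two-player counterpart of the chattering regime that [1] introduced for its Gaussian model.

**Algorithm 1 (construction of $s_1$ and $s_2$).**

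1. Compute $m_1$, $m_2$ and $v^*$.
2. Compute $\tau$ from (4).
3. If $\tau=h$, return (5).
4. Otherwise compute $\theta$ and return (6).

**Theorem 6.** *Suppose that Assumption 4 holds, along with the standing assumptions of this section.*

1. *The profile returned by Algorithm 1 is a Nash equilibrium.*
2. *In every equilibrium, pure or randomized,*
$$U_i(v)=\max\{I_i(v\wedge\tau),\,M_i(v)\}\qquad(v\ge h).\tag{7}$$
3. *The equilibrium is unique if $\tau>h$. It is also unique if $\tau=h$, provided that $M_i^*\ne I_i(h)$ and $R_i(h)\ne I_i(h)$ for $i=1,2$.*

**Corollary 7.** *Under the same assumptions, an AIF equilibrium exists if and only if $\tau=h$. If $\tau>h$, then $\theta>\tau$, so both players have a chattering regime.*

The proviso in Statement 3 cannot simply be deleted.

**Example 8.** Under Assumption 4, let $F_1=F_2$, drop the subscripts, and suppose that $M^*=I(h)$. The function $H(x)=(I(h)-L(x))/x$ decreases from $\bar F(h)$ to $0$ on $[h,m]$. Since $I(m)\ge I(h)$, quasi-concavity gives $H\le\bar F$ there.

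For any $g\in[h,m]$, let both players use (2) with $S=\bar F$ below $h$, $S(x)=H(\max\{x,g\})$ on $[h,m]$, and $S=0$ above $m$. By (3), $p\le I(h)$ everywhere, with equality at $h$ and on $[g,m]$. Thus every $g$ gives an equilibrium.

For any convex cost with $\psi'(h)<1$, this case occurs for some exponential rate $\lambda$. Indeed, $M^*-I(h)$ is continuous in $\lambda$, negative for small $\lambda$, and positive for large $\lambda$.

### C. General Demand Distributions

We now drop Assumption 4. Let $\Psi$ be the set of $\psi\in C^2[0,c]$ with $\psi(0)=0$, $\psi'(h)<1$, and $\psi',\psi''>0$ on $[0,c]$. It is open in the Banach space of $C^2$ functions vanishing at $0$. Thus the complement of a meagre subset of $\Psi$ is dense in $\Psi$.

**Theorem 9.** *Let $F_1,F_2$ be any distributions satisfying Assumption 1. For every $\psi\in\Psi$ outside a meagre set, the two-player game has a unique equilibrium.*

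No density, shape or support condition is imposed on $F_1$ and $F_2$.

## IV. Gaussian Analysis of Large Games

Consider $n$ players with a common distribution $F$ and capacity $c_n$. The cost $\psi$ is defined on $[0,\infty)$ and does not depend on $n$.

**Assumption 10 (scarce resources).** We have $c_n/n\to\mathsf E[V\wedge\xi]$ for some $\xi$ with $0<F(\xi)<1$. The function $x-\psi(x)$ is strictly increasing on $[0,\xi']$ for some $\xi'>\xi$.

Put $P=\xi-\psi(\xi)$, $\sigma^2=\operatorname{Var}(V\wedge\xi)$ and $\bar v=\sup\{v:F(v)<1\}\le\infty$. For $x>\xi$ define
$$\rho(x)=\min_{\xi\le y\le x}\frac{P+\psi(y)}{y}\in(0,1),\qquad w(x)=\Phi^{-1}(\rho(x)),$$
where $\Phi$ is the standard normal distribution function.

**Theorem 11.** *Under Assumptions 1 and 10, take any exact symmetric equilibrium for each $n$. Let $X^{(n)}$ be a player's request, $V$ her demand, and $r_n$ her grant probability function. Let $\mu_n(x)=\mathsf E[X^{(n)};X^{(n)}\le x]$. As $n\to\infty$:*

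1. *$X^{(n)}-V\wedge\xi\to0$ in probability.*
2. *For $\xi<x<x'<\bar v$,*
$$r_n(x)\to\rho(x),\qquad \frac{c_n-n\mu_n(x)}{\sigma\sqrt n}\to w(x),$$
$$\sqrt n\,\Pr(x<X^{(n)}\le x')\to-\sigma\int_x^{x'}\frac{dw(y)}{y}.$$
3. *The probability that all $n$ requests are granted tends to $\inf_{\xi\le y<\bar v}(P+\psi(y))/y$.*

Statement 1 shows that the first-order strategy of [1] is the limit of exact equilibria. Statement 2 shows that the expected number of players who request a fixed small amount or more above $\xi$ is nevertheless at least of order $\sqrt n$. It also identifies the payoff sustained in the chattering regime as $P$.

## V. Numerical Experiments

We revisit two examples of [1], with $c=2$, $\psi=0$ and exponential demands of rates $\lambda_1$ and $\lambda_2$. The values are rounded and are not used in the proofs.

For $(\lambda_1,\lambda_2)=(1,2)$ we have $M_1^*\approx0.98$ and $M_2^*\approx0.66$. Both are below $I_i(h)=1$. Thus $\tau=1$, and the unique equilibrium is $s_1(v)=s_2(v)=v\wedge1$.

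For $(\lambda_1,\lambda_2)=(1,3)$ we have $R_1(1)\ge M_1^*\approx1.17$ and $R_2(1)\approx1.02$, so no AIF equilibrium exists. Algorithm 1 gives $\tau\approx1.141$, $\theta\approx1.200$ and $m_1\approx1.442$. Both players request their demands up to $\tau$. Player 2 spreads all higher demands continuously over $(\tau,\theta)$. Player 1 chatters on $(\tau,\theta)$, returns to the identity at $\theta$, and caps at $m_1$.

For a large game, take uniform demands on $[0,1]$, $\psi=0$ and $c_n=0.32n$. Then $\xi=0.4$. A request $x\in(0.4,1)$ is granted with limiting probability $0.4/x$, and the probability that nobody is rejected tends to $0.4$.

## VI. Conclusions

With independent continuous demands, the smallest-request-first game always has an exact monotone equilibrium. For two players, the equilibrium is explicit under Assumption 4, and it is unique for a generic cost in $\Psi$ without that assumption. We have not proved uniqueness for three or more players. Theorem 11 shows only that, under scarcity, all symmetric equilibria share the limits stated there.

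## Appendix A. Proofs of Theorem 2, Lemma 3 and Lemma 5

We use the following form of Reny's theorem [6, Sections 3 and 4]. Suppose that:

- each strategy set is a nonempty compact convex subset of a topological vector space;
- each payoff $\pi_i$ is bounded and quasi-concave in player $i$'s strategy;
- $\sum_i\pi_i$ is upper semicontinuous;
- the game is *payoff secure*: for every profile $G$ and $\epsilon>0$, each player $i$ has a strategy earning at least $\pi_i(G)-\epsilon$ against all profiles near $G_{-i}$.

Then the game has a pure equilibrium, and it has a symmetric one if the game is symmetric.

**Proof of Theorem 2.** Let $\mathcal G_i$ be the set of distributions $G_i$ on $[0,c]$ with $G_i[0,x]\ge F_i(x)$ for all $x$. It is convex and weakly compact. Every strategy has its request distribution in $\mathcal G_i$, and every member of $\mathcal G_i$ is realized by (2).

Put $\pi_i(G)=\int p_i\,dG_i$, which is affine in $G_i$. Its supremum over $G_i$ is $\mathsf E U_i(V_i)$. To approach this value, round $V_i\wedge c$ down to a fine grid and use a nearly optimal request for each grid point. Since $p_i(X_i)\le U_i(V_i)$, a profile is an equilibrium exactly when its request distributions form an equilibrium of the game $(\mathcal G_i,\pi_i)_i$. This proves the last assertion. It remains to check Reny's conditions.

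Let $\Sigma_k(x)$ be the sum of the $k$ smallest coordinates of a request vector $x$. The total amount granted is $\max_k\Sigma_k\mathbf 1\{\Sigma_k\le c\}$, which is upper semicontinuous. Hence $\sum_i\pi_i$ is upper semicontinuous.

Let $\chi_i(x)$ be the probability that player $i$ is served at $x$, and put
$$\underline\chi_i(x)=\mathbf 1\Big\{x_i+\sum_{k\ne i}x_k\mathbf 1\{x_k\le x_i\}<c\Big\}.$$
This function is lower semicontinuous and at most $\chi_i$. If $x_i>0$ and $\chi_i(x)>0$, then $x_i+\sum_{k:x_k<x_i}x_k\le c$. In that case $\underline\chi_i((1-\delta)x_i,x_{-i})=1$ for every $\delta\in(0,1)$. So if $G_i^\delta$ is the distribution of $(1-\delta)X_i$,
$$\liminf_{G'_{-i}\to G_{-i}}\pi_i(G_i^\delta,G'_{-i})\ge\pi_i(G)-\delta c.$$
The game is therefore payoff secure. ∎

Payoff security also makes each best-response value lower semicontinuous. So the sum of the players' regrets is lower semicontinuous in $G$, and it is Lipschitz in $\psi$ for the uniform norm. Consequently,
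$$\text{the set of pairs }(\psi,G)\text{ with }G\text{ an equilibrium for }\psi\text{ is closed.}\tag{8}$$

**Proof of Lemma 3.** Almost surely,
$$U_i(V_i)=p_i(X_i)\le U_i(X_i)\le U_i(V_i),$$
so these quantities are equal. Taking left limits in (3) gives the inequality in (a). Comparing it with (3) at points where $p_i=U_i$ gives the first part of (b).

The function $L_i(x)+xS_j(x^-)$ is upper semicontinuous. So the set where equality holds in (a) is closed in $(h,c]$, and it contains the part of the support of $G_i$ above $h$.

If $G_j$ has an atom at $x>h$, then $L_i(x)+xS_j(x)<U_i(x)$. This inequality persists to the right of $x$, which proves the rest of (b).

For (c), the event $\{X_i\le x,\ V_i>v\}$ has positive probability. On it, $U_i(v)\le U_i(V_i)=U_i(X_i)\le U_i(x)$. The last claim follows from the continuity of $F_i$ and $U_i$. ∎

**Proof of Lemma 5.** On $[h,c)$, the derivatives of $L_i+\psi$ and $I_i+\psi$ are
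$$F_j(c-x)-xf_j(c-x)\quad\text{and}\quad\bar F_j(x)+F_j(c-x)-x\,[f_j(x)+f_j(c-x)].$$
The bracket is convex and symmetric about $h$, so it is non-decreasing on $[h,c)$. Both derivatives are therefore strictly decreasing. As $\psi$ is convex, $L_i$ and $I_i$ are strictly concave. ∎

## Appendix B. Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** Fix any equilibrium, written in the form (2). One exists by Theorem 2. Let $\bar x_i\ge h$ be the largest point in the support of $G_i$, and let $z=\bar x_1\wedge\bar x_2$.

A continuous, strictly quasi-concave function on $[h,c]$ that is at least as large at some point beyond $x$ as at $x$ is strictly increasing on $[h,x+\epsilon]$ for some $\epsilon>0$. For $h<x<\bar x_i$, Lemma 3(a) gives
$$L_i(\bar x_i)+\bar x_iS_j(x)\ge U_i(\bar x_i)\ge U_i(x)\ge L_i(x)+xS_j(x),$$
and also $I_i(\bar x_i)\ge U_i(\bar x_i)$. Thus the following hold for such $x$.

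- **(P1)** The function $y\mapsto L_i(y)+yS_j(x)$ is strictly increasing on some $[h,x+\epsilon]$.
- **(P2)** If $I_i(x)\le U_i(x)$, then $I_i$ is strictly increasing on $[h,x]$.

*Step 1: there are no atoms in $(h,z)$.* Suppose that $G_i$ has an atom at $x\in(h,z)$. By Lemma 3(b), $p_i(x)=U_i(x)$ and $G_j$ has no mass on some $[x,x+\epsilon)$. By (P1), $U_i$ is strictly increasing just to the right of $x$. But $S_i(x)<S_i(x^-)\le\bar F_i(x)$, which contradicts Lemma 3(c). Hence $S_i$ and $p_i$ are continuous on $(h,z)$.

*Step 2: a gap can only start at $h$.* Let $(\alpha,\beta)$ be a component of the open set $\{x\in(h,z):p_1(x)<U_1(x)\}$. On it $U_1$ and $S_1$ are constant, so $p_2$ is strictly increasing by (P1).

Suppose that $p_2(x)=U_2(x)$ at some $x\in(\alpha,\beta)$. Then $U_2$ is strictly increasing on $[x,\beta)$, so $S_2(x)=\bar F_2(x)$ by Lemma 3(c). This gives
$$I_1(x)=p_1(x)<U_1(x)=U_1(\alpha)\le I_1(\alpha),$$
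contrary to (P2). By symmetry, the sets $\{p_1<U_1\}$ and $\{p_2<U_2\}$ coincide in $(h,z)$.

Therefore $p_1$ is also strictly increasing on $(\alpha,\beta)$. If $\alpha>h$, then $p_1(\alpha)=U_1(\alpha)$, and $p_1$ would exceed $U_1$ on the component. So the common set is $(h,g)$ for some $g\in[h,z]$.

*Step 3: the identity regime is an initial interval.* Let
$$C_i=\{x\in(h,z):S_i(x)=\bar F_i(x)\}.$$
On $(h,g)$, $S_i$ is constant and $\bar F_i$ is strictly decreasing, so $C_i$ does not meet $(h,g)$.

Let $x\in C_2$. Then $U_1(x)=p_1(x)=I_1(x)$. By (P2) and (3),
$$U_1(x')\le I_1(x')<U_1(x)\qquad(h\le x'<x).\tag{9}$$
Lemma 3(c) gives $S_1(x')\ge\bar F_1(x)$. Letting $x'\uparrow x$ shows that $x\in C_1$. By symmetry, $C_1=C_2=:C$.

The set $C$ is closed in $(h,z)$, and both $U_i$ are constant on each component of its complement. By (9), no such component has its right endpoint in $C$. So $C=(h,t]\cap(h,z)$ for some $t\in[h,z]$, and $g=h$ if $t>h$. We conclude that
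$$U_i=I_i\text{ on }[h,t],\qquad U_i=I_i(t)\text{ on }[t,z].\tag{10}$$
In particular $t\le v^*$. If $z=h$, then (10) holds with $t=h$.

*Step 4: $t=\tau$.* Label the players so that $\bar x_2=z$. If $\bar x_1=\bar x_2>h$, use Lemma 3(b) to arrange that $G_2$ has no atom at $z$.

By Lemma 3(c), $U_2$ is constant on $[z,c]$. Also $p_1=L_1$ on $(z,c]$, and $U_i\ge M_i$ by (3). Together with (10), these facts give (7) with $t$ in place of $\tau$.

A type of player 1 with $M_1(v)>I_1(t)=U_1(z)$ must request more than $z$. She therefore maximizes $L_1$ and requests $v\wedge m_1$. Hence $S_1\ge T_1^t$, and
$$R_2(t)\le U_2(c)=I_2(t).\tag{11}$$
Thus $D(t)\ge0$ and $\tau\le t$. If $z=h$, this proves $t=\tau$.

Let $z>h$. By Lemma 3(b), almost surely on $\{X_1\ge z\}$,
$$I_1(t)\le U_1(V_1)=L_1(X_1)\le M_1(V_1)\le U_1(V_1).$$
Consequently,
$$X_1=V_1\wedge m_1\quad\text{and}\quad L_1(X_1)=M_1(V_1)\ge I_1(t)\qquad\text{on }\{X_1\ge z\}.\tag{12}$$
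Our labeling gives $S_2(\bar x_1^-)=0$. Lemma 3(a), applied at $\bar x_1$ and at $\bar x_2$, now yields
$$M_1^*\ge L_1(\bar x_1)\ge I_1(t),\qquad I_2(t)=L_2(z)+zS_1(z^-).\tag{13}$$

Take $t'\in[h,t)$, so that $I_i(t')<I_i(t)$ for both $i$. By (12), $T_1^{t'}(z^-)\ge S_1(z^-)$. Then (13) gives
$$R_2(t')\ge I_2(t)>I_2(t'),\qquad R_1(t')\ge M_1^*>I_1(t').$$
Thus $D(t')<0$, and $t=\tau$. This proves Statement 2, and it shows that $D(\tau)\ge0$.

*Step 5: the case $\tau>h$.* Here $g=h$. So $S_i=\bar F_i$ on $[0,\tau)$, and by (10), $S_i=H_i$ on $[\tau,z)$. Hence $S_i(z^-)=H_i(z)$ and $z\le\theta$.

Suppose that $z<\theta$. On $[z,\theta)$ we have $H_2>0$, that is, $L_1<I_1(\tau)$. By (12), $G_1$ has no mass there. For $x\in(z,\theta)$ we obtain the contradiction
$$p_2(x)=L_2(x)+xH_1(z)>L_2(x)+xH_1(x)=U_2(x).$$
So $z=\theta$, and (2) agrees almost surely with the first two lines of (6). The remaining types request at least $\theta$.

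For player 1, (12) and (13) give the third line of (6).

The remaining types of player 2 request $\theta$. Suppose that they have positive probability. Then $\bar x_1>\theta$ by our labeling, and $G_1$ has no mass on some $[\theta,\theta+\epsilon)$. In particular $H_1(\theta)>0$. By Lemma 3(a), the concave function $L_2(x)+xH_1(\theta)$ is at most $I_2(\tau)$ near $\theta$, with equality at $\theta$. Its global maximum is thus $I_2(\tau)$, and so $M_2^*<I_2(\tau)$. This is the fourth line of (6).

Every equilibrium in the form (2) therefore agrees almost surely with (6). Since an equilibrium exists, Statements 1 and 3 follow in this case.

*Step 6: the case $\tau=h$.* Since $D(h)\ge0$, some $j$ satisfies $M_j^*\le R_j(h)\le I_j(h)$. Under (5), player $j$ caps at $h$. Player $i$ then has $p_i=L_i$ on $(h,c]$, so (5) is her best response. Her tail on $[h,c]$ is $T_i^h$, so $p_j\le R_j(h)\le I_j(h)$ on $(h,c]$. Thus (5) is an equilibrium.

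Now assume the proviso of Statement 3 and return to the fixed equilibrium. Since $M_1^*\neq I_1(h)$, the event $M_1(V_1)=I_1(h)$ is null. If $z>h$, then (12) gives $T_1^h(z^-)\ge S_1(z^-)$. By (11) and (13), $R_2(h)=I_2(h)$, which is excluded.

Hence $z=h$. Player 2 caps at $h$ and has $M_2^*\le I_2(h)$. The best response of player 1 is almost surely unique. Both strategies agree with (5). ∎

**Proof of Corollary 7.** The functions (5) are AIF functions. Let $\tau>h$. By (13), $L_1(\bar x_1)>0\ge L_1(c)$, so $\theta\le\bar x_1<c$.

If $\theta=\tau$, then $G_2$ has an atom of size $\bar F_2(\tau)>0$ at $\tau$. Lemma 3(b) then gives $S_1(x)=\bar F_1(\tau)>\bar F_1(x)$ just to the right of $\tau$, which is impossible. So $\theta>\tau$.

On $(\tau,\theta)$ each $S_i$ is continuous and strictly decreasing, and by Step 3 it is strictly below $\bar F_i$. The corresponding part of $s_i$ is neither flat nor the identity. By uniqueness, no AIF equilibrium exists. ∎

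## Appendix C. Proof of Theorem 9

We first show that a certain sign pattern cannot disappear once it is present.

**Lemma 12.** *On an interval $[x_0,x_1]$, let $\omega$ be positive, continuous and non-decreasing, and let $w_1,w_2$ be continuous. Let*
$$g_i(x)=\omega(x)\big(q_i+\nu_i^+(x_0,x]-\nu_i^-(x_0,x]\big)$$
*for constants $q_i$ and finite measures $\nu_i^\pm$ on $(x_0,x_1]$. Suppose that, for $i\ne j$:*

- *(H1) $w_i$ is non-decreasing on every open interval on which $g_i>0$ and $w_i>0$;*
- *(H2) $w_i(x)\le\min\{g_j(x^-),g_j(x)\}$ for $\nu_i^-$-almost every $x$;*
- *(H3) $w_i(x)\ge\max\{g_j(x^-),g_j(x)\}$ for $\nu_i^+$-almost every $x$.*

*Fix $\ell>0$. Call $x$ good if $\max_i g_i(x)\ge\ell$ and $w_i(x)\ge\ell$ for every $i$ with $g_i(x)>0$. If $x_0$ is good, then every point is good.*

**Proof.** By (H1), the inequality $w_i\ge\ell$ persists for as long as $g_i>0$. It suffices to prove two claims.

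*Claim 1: if $x>x_0$ and all points of $[x_0,x)$ are good, then $x$ is good.* We may assume that $g_1(x^-)\ge\ell$, and hence $w_1(x)\ge\ell$. If $g_1(x)<\ell$, then $\nu_1^-$ has an atom at $x$, and (H2) gives $g_2(x)\ge\ell$. So $\max_i g_i(x)\ge\ell$.

Suppose that $g_2(x)>0$. If $g_2(x^-)>0$, then $w_2(x)\ge\ell$ by continuity. Otherwise $\nu_2^+$ has an atom at $x$, and (H3) gives $w_2(x)\ge g_1(x^-)\ge\ell$.

*Claim 2: if $x<x_1$ is good, then so is every point of some $N=[x,x+\epsilon]$.* We may assume that $g_1(x)\ge\ell$. Take $N$ so short that $g_1>0$ on it, and hence $w_1\ge\ell$ on it.

Suppose first that $g_2(x)\le0$. Shorten $N$ so that $g_2<\ell$ on it. By (H2), $\nu_1^-$ vanishes on $N\setminus\{x\}$, so $g_1\ge\ell$ on $N$. Let $y\in N$ have $g_2(y)>0$, and put
$$y'=\sup\{u\in[x,y]:g_2(u)\le0\}.$$
The measure $\nu_2^+$ has positive mass on $[y',y]\setminus\{x\}$. By (H3), $w_2(u)\ge\ell$ at some $u\in[y',y]$. Since $g_2>0$ on $(u,y)$, we get $w_2(y)\ge\ell$.

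Suppose next that $g_2(x)>0$. Shorten $N$ so that $g_2>0$ on it. Then $w_1,w_2\ge\ell$ on $N$. Assume that $\max_i g_i(y)<\ell$ for some $y\in N$. Let $E$ be the largest subinterval of $[x,y]$ containing $y$ on which $\max_i g_i<\ell$. By (H2), $\nu_1^-(E)=\nu_2^-(E)=0$, so neither $g_i$ decreases across $E$. But their maximum is at least $\ell$ on entering $E$, where we use the left limit if $E$ contains its left endpoint. This is a contradiction. ∎

Let $J$ be an open subinterval of $(h,c)$. A *step in $J$* is a smooth function $\phi:[0,c]\to[0,1]$ that equals $0$ to the left of some compact subinterval of $J$ and equals $1$ to its right. Superscripts indicate the equilibrium to which a quantity belongs, and $L_i$ is always computed with the cost $\psi$.

**Lemma 13.** *Let $\phi$ be a step in $J$ and let $\delta>0$. Let $A$ and $B$ be equilibria for the costs $\psi$ and $\psi-\delta\phi$, both in $\Psi$. Put*
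$$d_i=S_i^A-S_i^B,\qquad e_i=U_i^A-U_i^B.$$
*If $d_1>0$ on $J$, then neither $d_2$ nor $e_2$ is positive throughout $J$.*

**Proof.** By Lemma 3(c), $e_i$ is non-decreasing on intervals where $d_i>0$ and non-increasing on intervals where $d_i<0$. By Lemma 3(a) and (b), on $(h,c]$,
$$
\begin{aligned}
e_i(x)+\delta\phi(x)&\le x\min\{d_j(x^-),d_j(x)\}&&\quad G_i^A\text{-a.e.},\\
e_i(x)+\delta\phi(x)&\ge x\max\{d_j(x^-),d_j(x)\}&&\quad G_i^B\text{-a.e.}
\end{aligned}
$$
These facts give (H1)–(H3) in the two applications of Lemma 12 below.

Suppose that $d_2>0$ on $J$ or $e_2>0$ on $J$. Choose $a<b$ in $J$ so that $\phi=0$ on $[0,a]$, $\phi=1$ on $[b,c]$, and $d_1,d_2$ are continuous at $a$.

We claim that $e_i(a)\ge0$ whenever $d_i(a)>0$ and one of $d_j(a),e_j(a)$ is positive. Suppose instead that $e_i(a)<0$. Apply Lemma 12 with $x$ running downward from $a$, with $\omega=1$ and
$$(g_1,g_2,w_1,w_2)=\big(d_i(x^-),\,-d_j(x^-),\,-e_i(x)/x,\,e_j(x)/x\big),$$
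$$(\nu_1^+,\nu_1^-,\nu_2^+,\nu_2^-)=(G_i^A,G_i^B,G_j^B,G_j^A).$$
The point $a$ is good for small $\ell$. Hence $\max\{w_1,w_2\}\ge\ell$ on $(h,a]$. This contradicts $e_1(h)=e_2(h)=0$ and proves the claim.

It follows that $e_1(b)\ge e_1(a)\ge0$. If $d_2>0$ on $J$, the same argument gives $e_2(b)\ge0$. Otherwise $e_2(b)>0$ by hypothesis.

Now apply Lemma 12 upward on $[b,c]$, with
$$\omega(x)=x,\quad g_i=xd_i,\quad w_i=e_i+\delta,\quad \nu_i^+=G_i^B,\quad \nu_i^-=G_i^A.$$
The point $b$ is good for small $\ell$, so $c$ is good. But $d_1(c)=d_2(c)=0$, a contradiction. ∎

**Proof of Theorem 9.**

*Step 1: the exceptional set.* We use Fort's argument [8]. Take a countable base $\{O_l\}$ of $\mathcal G_1\times\mathcal G_2$. By (8) and compactness, the set of costs in $\Psi$ having an equilibrium in $\overline{O_l}$ is closed. The union of the boundaries of these sets is meagre.

Fix $\psi$ outside this union. Then, whenever $\psi^k\to\psi$ in $C^2$, every equilibrium for $\psi$ is a weak limit of equilibria for $\psi^k$. Along such a sequence $p_i$ converges on a dense set containing $0$, by (3). By (1), $U_i$ converges uniformly.

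Let $A$ and $B$ be equilibria for $\psi$, and define $d_i,e_i$ as in Lemma 13. We must show that $d_1=d_2=0$ on $[h,c)$.

*Step 2: the differences never have the same strict sign.* Suppose that $d_1(x_0)>0$. By right continuity there is an interval $J=(a,b)$, arbitrarily close to $x_0$ on its right, such that
$$S_1^B(a)<S_1^A(b)\tag{14}$$
and neither $G_i^B$ has an atom at $a$. Take a step $\phi$ in $J$, numbers $\delta_k\downarrow0$, and equilibria $B^k\to B$ for the costs $\psi-\delta_k\phi$. For large $k$ these costs lie in $\Psi$, and $S_1^A>S_1^{B^k}$ on $J$.

If $d_2(x_0)>0$, we can choose $J$ so that (14) also holds for player 2. If $e_2(x_0)>0$, we can choose it so that $e_2>0$ on $[a,b]$. In either case the pair $(A,B^k)$ contradicts Lemma 13 for large $k$. Thus
$$d_1(x)>0\ \Longrightarrow\ d_2(x)\le0\ \text{ and }\ e_2(x)\le0.\tag{15}$$
Exchanging $A$ and $B$ shows that $d_1d_2\le0$ on $[h,c)$.

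*Step 3: $d_1d_2=0$.* In $A$, no player gains by switching to her strategy from $B$, and conversely. Adding these four inequalities gives
$$\iint Q\;d(G_1^A-G_1^B)\,d(G_2^A-G_2^B)\ge0,$$
where $Q$ is the total amount granted. The cost terms cancel. Both signed measures are carried by $[h,c]$ and have total mass zero. On $[h,c]^2$,
$$Q(x_1,x_2)=x_1\wedge x_2+h\mathbf 1\{x_1=x_2=h\}.$$
Writing $x_1\wedge x_2=h+\int_h^c\mathbf 1\{x_1>x\}\mathbf 1\{x_2>x\}\,dx$, we obtain
$$\int_h^cd_1d_2\,dx+h\,d_1(h)d_2(h)\ge0.$$
By Step 2 and right continuity, $d_1d_2=0$ on $[h,c)$.

*Step 4: one difference cannot be nonzero alone.* If $A\ne B$, we may relabel so that $d_1(x_0)>0$ for some $x_0$. Take $J$, $\phi$ and $B^k$ as in Step 2, and use the strategies (2). Choose a type $v$ such that $q=\bar F_1(v)$ satisfies
$$S_1^B(a)<q<S_1^A(b).$$
Put $\beta=s_1^A(v)$, $\alpha=s_1^B(v)$ and $\alpha_k=s_1^{B^k}(v)$. By avoiding a null set of types, we may assume that $\beta$ and all $\alpha_k$ are optimal for type $v$ in their games, and that $\alpha_k\to\alpha$. For large $k$,
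$$h\le\alpha_k\le a<b<\beta\le v.$$

On $[\alpha,\beta)$ we have $S_1^B\le q<S_1^A$. So $d_2=0$ and $e_2\le0$ there, by Step 3 and (15). Hence $U_2^A\le U_2^{B^k}+o(1)$ uniformly on $[\alpha_k,\beta]$. Moreover,
$$
\begin{aligned}
&S_1^{B^k}(x)\le q<S_1^A(b)\le S_1^A(x^-)&&(\alpha_k\le x\le a),\\
&S_1^{B^k}(x)\le S_1^{B^k}(a)\to S_1^B(a)<q\le S_1^A(x^-)&&(a<x\le\beta).
\end{aligned}
$$
So there is $\eta>0$ such that, for large $k$ and all $x\in[\alpha_k,\beta]$ with $x>h$,
$$L_2(x)+\delta_k\phi(x)+xS_1^{B^k}(x)\le U_2^A(x)+\delta_k-h\eta<U_2^{B^k}(x).$$
By Lemma 3(b), $G_2^{B^k}$ has no mass on $[\alpha_k,\beta]\setminus\{h\}$. Thus $S_2^{B^k}$ equals a constant $\kappa_k$ on $[\alpha_k,\beta]$. Letting $k\to\infty$ shows that $S_2^A=S_2^B$ equals a constant $\kappa$ on $[\alpha,\beta)$.

Put $\Delta=p_1^{B^k}-p_1^A$. Optimality of $\beta$ and $\alpha_k$ gives $\Delta(\beta)\le\Delta(\alpha_k)$. By (3),
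$$\Delta(\beta)\ge\delta_k+\beta(\kappa_k-\kappa).$$
Also $\Delta(\alpha_k)\le\alpha_k(\kappa_k-\kappa)$ if $\alpha_k>h$, and $\Delta(\alpha_k)=0$ if $\alpha_k=h$. Since $\delta_k>0$ and $\beta>\alpha_k$, these inequalities force $\kappa_k<\kappa$.

Therefore $S_i^A>S_i^{B^k}$ on $J$ for both players. This contradicts Lemma 13, so $A=B$. ∎

## Appendix D. Proof of Theorem 11

Write $X=X^{(n)}$ and $\gamma(x)=x-\psi(x)$. Let $p_n$ and $U_n$ be the common payoff and record-high functions, and let
$$\Lambda_n(x)=\sum_{k=2}^nX_k\mathbf 1\{X_k\le x\}.$$

*Step 1: ties do not matter.* The probability $r_n(x)$ lies between
$$\underline r=\Pr(\Lambda_n(x)+x\le c_n)\quad\text{and}\quad\bar r=\Pr(\Lambda_n(x^-)+x\le c_n)=r_n(x^-).$$
These agree unless $x$ is an atom of $X$. At an atom $x>0$ we have $p_n(x)=U_n(x)\ge p_n(x^-)$, so $r_n(x)=\bar r$. A player is last among those tied with her with probability at least $1/n$, so $\bar r-r_n(x)\ge(\bar r-\underline r)/n$. Thus $\underline r=\bar r$ in all cases, and
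$$r_n(x)=r_n(x^-)=\Pr(\Lambda_n(x)+x\le c_n).\tag{16}$$
In particular $p_n$ is upper semicontinuous, and $p_n=U_n$ on the support of $X$.

*Step 2: Statement 1.* For $x<\xi$ we have $\mu_n(x)\le\mathsf E[V\wedge x]<\mathsf E[V\wedge\xi]$. Chebyshev's inequality gives $r_n(x)\to1$. Hence
$$U_n(v)\ge\gamma(v\wedge\xi)-o(1)\quad\text{uniformly in }v.\tag{17}$$
Since $\gamma(X)\ge p_n(X)=U_n(V)$, there are constants $\epsilon_n\to0$ with $X\ge V\wedge\xi-\epsilon_n$ almost surely.

Suppose that $\Pr(X>x)\ge\epsilon>0$ along a subsequence, for some $x>\xi$. Choose $\eta\in(0,\epsilon)$ with $(x-\xi)(\epsilon-\eta)>\xi\eta$. Choose $y_n$ with
$$\Pr(X>y_n)\le\eta\le\Pr(X\ge y_n).$$
Then $y_n>x$, and the $y_n$ are bounded because $X\le V$. Moreover,
$$\mu_n(y_n)\ge\mathsf E[V\wedge\xi]-\xi\eta+(x-\xi)(\epsilon-\eta)-\epsilon_n.$$
By Hoeffding's inequality, $r_n(y_n)$ is exponentially small in $n$. Requests of at least $y_n$ therefore earn at most $c_nr_n(y_n)\to0$. Yet they are made with positive probability by types above $\xi$, contrary to (17).

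So $\Pr(X>x)\to0$ for every $x>\xi$. Together with $X\le V$, this proves Statement 1.

*Step 3: Statement 2.* Fix $x\in(\xi,\bar v)$. For every $\epsilon>0$ and large $n$, the event $\{V>x,\ X\le\xi+\epsilon\}$ has positive probability. On it $U_n(x)\le\gamma(X)$. With (17), this gives $U_n(x)\to P$.

The summands of $\Lambda_n(x)$ are bounded by $x$, and their variance tends to $\sigma^2>0$ by Statement 1. Put $w_n=(c_n-n\mu_n(x))/(\sigma\sqrt n)$. The Berry–Esseen theorem gives
$$\Pr(\Lambda_n(x)\le c_n-y)=\Phi(w_n)+o(1)\quad\text{uniformly for }0\le y\le x.\tag{18}$$

For $y\in[\xi,x]$ we have $r_n(x)\le r_n(y)\le(U_n(x)+\psi(y))/y$. Hence $\limsup r_n(x)\le\rho(x)$.

For the reverse bound, let $z_n$ be the largest maximizer of $p_n$ on $[0,x]$. Almost surely no request lies in $(z_n,x]$, so $\Lambda_n(z_n)=\Lambda_n(x)$. Since $\gamma(z_n)\ge U_n(x)\to P$, we have $\liminf z_n\ge\xi$. By (16) and (18),
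$$r_n(x)=r_n(z_n)+o(1)=\frac{U_n(x)+\psi(z_n)}{z_n}+o(1)\ge\rho(x)-o(1).$$
Thus $r_n(x)\to\rho(x)$, and (18) gives $w_n\to w(x)$.

It follows that
$$\sqrt n\,\big(\mu_n(x')-\mu_n(x)\big)\to\sigma\big(w(x)-w(x')\big).$$
As $w$ is continuous, the measures $\sqrt n\,d\mu_n$ converge weakly to $-\sigma\,dw$ on compact subintervals of $(\xi,\bar v)$. Integrating $1/y$ gives the last limit in Statement 2.

*Step 4: Statement 3.* Let $E_n$ be the event that all requests are granted, and let $\rho^*$ be the infimum in Statement 3. For $x\in(\xi,\bar v)$, (18) gives
$$\Pr(E_n)\le\Pr(\Lambda_n(x)\le c_n)\to\rho(x).$$
So $\limsup\Pr(E_n)\le\rho^*$.

Let $\bar x_n\le\bar v$ be the largest point in the support of $X$. By Statement 1, $\liminf\bar x_n\ge\xi$. By Step 1 and (17),
$$\Pr(E_n)\ge r_n(\bar x_n)=\frac{U_n(\bar x_n)+\psi(\bar x_n)}{\bar x_n}\ge\rho^*-o(1).$$
This proves Statement 3. ∎
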